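# Performative Regret Is the Cost of Learning the Distribution Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** A performative model changes the distribution on which it is evaluated, and the learner sees that distribution only after deployment. Jagadeesan, Zrnic and Mendler-Dünner asked whether regret in this setting can be governed by the complexity of the distribution map alone. They gave such bounds for Lipschitz maps and for location families. We determine the best bound of this kind for every class of distribution maps. In the worst case over the feasible set, a known regularizer and the sign of the loss, the minimax regret equals the area under the learning curve of the class. This is the sum over $t<T$ of the minimax error of estimating all risk differences from $t$ deployments. The equality holds up to factors polylogarithmic in the horizon and the number of models. It needs no smoothness, convexity or entropy condition, and the data space is arbitrary. The main step is a black-box reduction that turns algorithms for finding one good model into an algorithm for evaluating all models, with only polylogarithmic overhead.

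## 1 Introduction

Predictions that inform decisions often change the outcomes they describe. A credit score alters how applicants manage their finances, and a demand forecast alters what is offered for sale. Perdomo et al. (2020) model this by a *distribution map* $D$, which assigns to each model $\theta$ the distribution $D(\theta)$ that its deployment induces. Given a loss $\ell$, a model is judged by its *performative risk*
$$\mathrm{PR}_D(\theta)=\mathbb E_{z\sim D(\theta)}\,\ell(z;\theta).$$

The learner knows the loss but not the map, so it has to experiment. Jagadeesan et al. (2022) measured the cost of experimenting by regret. They observed that a deployment returns samples from $D(\theta)$, which say more than a noisy value of the risk. They then asked whether this *performative feedback* permits regret bounds that depend on the complexity of the map, however irregularly the loss depends on $\theta$. Their approach is to learn the map first and deduce the risk from it. It gives a positive answer for two classes of maps, and they anticipated that it would extend to others.

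It is not clear that this approach is efficient in general. A learner needs one good model, whereas learning the map means evaluating all of them. Optimization can be far easier than estimation. For example, a convex function can be minimized with polynomially many queries in the dimension, but cannot be uniformly approximated with that many. This leads to the question: *for an arbitrary class of distribution maps, what is the best regret bound that ignores the shape of the objective, and does learning the map attain it?*

### 1.1 Our contribution

We answer this question up to logarithmic factors. A bound that ignores the shape of the objective should survive three operations: adding a known regularizer to the loss, reversing the sign of the loss, and restricting the set of permitted models. Up to rescaling, the worst-case bounds of Jagadeesan et al. survive all three. Let $R(T)$ be the best regret bound that does.

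**Theorem 1 (Informal).** *For every class of distribution maps on $K$ models and every bounded loss,*
$$R(T)=\tilde\Theta\Big(\sum_{t<T}\mathrm{err}(t)\Big),$$
*where $\mathrm{err}(t)$ is the minimax error of estimating all risk differences with $t$ deployments. The notation hides only universal constants and powers of $\log(KT)$.*

Thus a class that is learnable at rate $t^{-\alpha}$, with $0<\alpha<1$, has regret $T^{1-\alpha}$. No property of the class or of the data space enters the hidden factors. For finite data spaces, the worst case over all losses is governed by the error of learning the map itself in total variation (Corollary 8).

**From optimization to estimation.** The upper bound follows from successive elimination. Our main contribution is the lower bound. Since the class has no structure from which to build hard instances, we argue by reduction. If a near-optimal model can always be found with $n$ deployments, then all $K$ models can be evaluated with $\tilde O(n)$ deployments, at nearly the same accuracy. The overhead matters, because a reduction with polynomial overhead would not determine the exponent of $T$.

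**Structured classes.** For classes closed under mixing populations, we express both the learning curve and the regret through a two-point modulus of continuity. For Gaussian location families, we obtain a regret bound free of the data dimension and of the Lipschitz constant of the loss.

### 1.2 Related work

**Performative prediction.** Existing guarantees for performative optimality concern particular structures. These include convex risks (Miller et al., 2021), Lipschitz maps (Jagadeesan et al., 2022; Park et al., 2024) and parametric models of the map (Lin and Zrnic, 2024). See Kehrenberg et al. (2026) for a survey. Farina and Perdomo (2026) allow arbitrary maps, but their goal is stability, which does not imply low regret.

**Structured bandits.** The eluder dimension (Russo and Van Roy, 2013) gives upper bounds for general classes. The decision-estimation coefficient (Foster et al., 2021, 2023) gives upper and lower bounds separated by the entropy of the class. That entropy can be polynomial in $T$, or infinite. For convex classes it can be replaced by $\log K$ (Foster et al., 2021, 2022). Characterizations of learnability that cover all reward classes leave exponential gaps (Chen et al., 2024; Hanneke and Wang, 2025), and no combinatorial dimension characterizes bandit learnability (Brukhim et al., 2025). These works fix the objective and the action set, which is a finer question than ours. Passing to the worst case over the three operations above is what permits a sharp answer for every class.

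**Reward-free learning.** Learning for all rewards can be as cheap as learning for one in particular models (Wagenmaker et al., 2022). Chen et al. (2022) treat optimization and model estimation for general classes through separate coefficients, and bound the first by the second. Our reduction runs in the opposite direction and compares the minimax errors directly.

**Techniques.** Labeling a random sample and inferring most other labels from it is a familiar idea in noiseless problems (Clarkson, 1995; Hanneke and Yang, 2015; Kane et al., 2017). Our doubling schedule resembles the repeated halving of Cohen et al. (2015). We also use the fact that a short summary of many independent bits is insensitive to most of them. Drucker (2015) and Dell (2016) exploited this fact for instance compression. To our knowledge, the certificates of Section 3 and the cascade of Section 4 are new.

### 1.3 Preliminaries

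Let $\Theta$ be a set of $K\ge2$ models; Remark 1 treats infinite sets. Let $\mathcal Z$ be a measurable space and $\ell:\mathcal Z\times\Theta\to[0,1]$ a loss. Let $\mathcal M$ be any nonempty class of maps from $\Theta$ to distributions on $\mathcal Z$. The learner knows $\mathcal M$ and $\ell$, but not the true map $D\in\mathcal M$.

Deploying $\theta$ returns an independent sample from $D(\theta)$. A batch of samples can be treated as one observation. All procedures may be adaptive and randomized. Throughout, $C$ is a universal constant that may change from line to line, logarithms are natural unless marked, and
$$L=\log(KT),\qquad J=\lceil\log_2K\rceil .$$

**Definition 1 (Tasks and regret).** A *task* consists of a nonempty set $S\subseteq\Theta$, a sign $\sigma\in\{\pm1\}$ and a regularizer $c:S\to[-1,1]$, all known to the learner. The learner may deploy only models in $S$, and its loss is $\sigma\ell(z;\theta)+c(\theta)$. Write $F_D=\sigma\,\mathrm{PR}_D+c$ and $\Delta(\theta)=F_D(\theta)-\min_SF_D$. Define
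$$R(T)=\sup_{\text{tasks}}\ \inf_{\text{algorithms}}\ \sup_{D\in\mathcal M}\ \mathbb E\sum_{t=1}^T\Delta(\theta_t).$$

The algorithm may be tailored to the task. Passing to a task preserves regularity of the loss in $z$, such as a Lipschitz constant.

Only differences of risks affect regret. We therefore measure estimation error in the seminorm $\|u\|_S=\max_Su-\min_Su$.

**Definition 2 (Learning curve).** Let $\mathrm{err}(n)$ be the infimum of all $\eta$ with the following property. For every nonempty $S\subseteq\Theta$, some procedure makes at most $n$ deployments in $S$ and returns $v\in\mathbb R^S$ such that $\|v-\mathrm{PR}_D\|_S\le\eta$ with probability at least $3/4$, under every $D\in\mathcal M$. Set
$$\mathrm{Area}(T)=\sum_{t=0}^{T-1}\mathrm{err}(t).$$

Define $\mathrm{opt}(n)$ in the same way for the goal of returning, in every task, a model with $\Delta\le\eta$. Both functions are nonincreasing, and $\mathrm{opt}(n)\le\mathrm{err}(n)$. Finally, the initial uncertainty is
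$$w=\sup_{D,D'\in\mathcal M}\|\mathrm{PR}_D-\mathrm{PR}_{D'}\|_\Theta\le 2 .$$

## 2 A black-box estimation approach

An estimator yields a low-regret algorithm through successive elimination (Even-Dar et al., 2002), as in Jagadeesan et al. (2022).

> **Algorithm 1: Estimate and eliminate**
>
> 1. Fix any $D_0\in\mathcal M$. Let $S_0=\{\theta\in S:F_{D_0}(\theta)\le\min_SF_{D_0}+w\}$ and $k=\lceil16\log(2T)\rceil$.
> 2. For $p=0,1,\dots$, with $\eta_p=\mathrm{err}(2^p)+w/T$:
>    - Spend $k2^p$ deployments in $S_p$ to find $v$ with $\|v-\mathrm{PR}_D\|_{S_p}\le3\eta_p$, using Lemma 11(d).
>    - Let $S_{p+1}$ consist of the models in $S_p$ at which $\sigma v+c$ is within $3\eta_p$ of its minimum over $S_p$.

**Proposition 2.** *In every task, Algorithm 1 has regret at most $C\log(2T)\,\mathrm{Area}(T)$.*

The bound has no explicit dependence on $K$. The next two sections show that no algorithm does substantially better.

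## 3 Making use of an optimizer

We want to estimate all risks on a set $S$ with $|S|\ge2$, using only optimizers that make $n\ge1$ deployments. By bisection, it suffices to compare each risk with a given threshold.

Fix an anchor $\theta_0\in S$ and let $X=S\setminus\{\theta_0\}$. Fix thresholds $g:X\to[-1,1]$ and an accuracy $\eta>2\,\mathrm{opt}(n)$ with $(J+1)\eta\le1$. For a sign $s$ and an integer $j\ge0$, define
$$f(\theta)=\mathrm{PR}_D(\theta)-\mathrm{PR}_D(\theta_0)-g(\theta),\qquad V_j^s=\{\theta\in X:s f(\theta)\ge-j\eta\}.$$
So $V_j^s$ contains the models for which the label $s$ is correct up to tolerance $j\eta$. Our goal is to give each $\theta\in X$ a label $s$ such that $\theta\in V_{J+1}^s$.

### 3.1 Testing a group of models

An optimizer can check a proposed label on an entire set at once.

**Lemma 3 (Group tests).** *Let $\delta\in(0,1/32]$ and $N=n\lceil8\log(1/\delta)\rceil$. For every sign $s$, every $0\le j\le J$ and every $A\subseteq X$, there is an $(s,j)$-test that makes at most $N$ deployments, all in $A\cup\{\theta_0\}$. It accepts with probability at least $1-\delta$ if $A\subseteq V^s_j$, and with probability at most $\delta$ if $A\not\subseteq V^s_{j+1}$.*

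The test is useful when we can already guess a set with a common label. The difficulty is to learn from it about models that were not in the tested set.

### 3.2 Certifying unexplored models

Suppose we know a set $B\subseteq V_j^s$ of at most $M$ models. We run the test on a random subset of $B$. Only a small fraction of the models can be deployed many more than $N/M$ times. A coarse record of where the test spent its effort therefore has far fewer than $M$ bits of entropy, and it barely depends on whether a typical model was included. This suggests reusing the collected data to simulate tests that include a new model.

To make this precise, fix $(s,j)$ and set $b=\lceil2400N/M\rceil$. A *table* $\Xi$ consists of a random seed and, for each $\theta\in S$, an independent row of i.i.d. samples from $D(\theta)$. Entries are revealed on demand, at the price of one deployment each. A test run on $\Xi$ uses the seed and reads each row from its beginning.

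Given $\Xi$, let $t_\theta(A)$ be the number of entries of row $\theta$ that the test for $A$ reads. The *profile* of $A$ is
$$q(A)=\big(\lfloor t_\theta(A)/b\rfloor\big)_{\theta\in X}.$$

**Definition 3 (Certificate).** An $(s,j)$-certificate of size $M$ on a set $B\subseteq X$ with $|B|\le M$ uses a fresh table and has two operations.

*Build.* Draw a uniformly random subset $A\subseteq B$, run its test, and let $q=q(A)$. Reveal the first $(q_\theta+1)b-1$ entries of row $\theta$ for each $\theta\in B$, and the first $N$ entries of row $\theta_0$.

*Query at $\theta\in X$.* If $\theta\in B$, accept. Otherwise reveal the first $b-1$ entries of row $\theta$. With the table fixed and $A'$ a uniformly random subset of $B$, compute
$$\pi(q)=\Pr_{A'}[q(A')=q],$$
$$\pi^+_\theta(q)=\Pr_{A'}\big[q(A'\cup\{\theta\})=q\text{ and the test for }A'\cup\{\theta\}\text{ accepts}\big].$$
Accept if and only if $\pi^+_\theta(q)\ge\pi(q)/4$.

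The ratio $\pi_\theta^+(q)/\pi(q)$ is an importance-weighted estimate of the probability that a test including $\theta$ accepts. The weighting lets us examine exponentially many simulated tests without a union bound over them.

**Lemma 4 (Certificates).**

1. *Queries can be answered from the revealed entries. Building takes at most $2402N$ deployments, and a query takes at most $2400N/M$.*
2. *For any $B$, a fixed $\theta\notin B\cup V^s_{j+1}$ is accepted with probability at most $4\delta$.*
3. *Let $\theta_1,\dots,\theta_{M+1}$ be i.i.d. from a distribution supported on $V_j^s$. A certificate on $\{\theta_1,\dots,\theta_M\}$ accepts $\theta_{M+1}$ with probability at least $3/4$.*

## 4 Certificate cascade algorithm

### 4.1 Algorithm overview

With $M$ labeled examples, a certificate lowers the price of most further labels from $N$ to $O(N/M)$. But labeling the examples one at a time would cost $MN$. We avoid this by using the certificates built so far to label the examples for the next ones. In each round the number of examples doubles, while our bound on the average price of a label halves.

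Certificates are arranged in tiers $i=0,\dots,J$, and those in tier $i$ have size $2^i$. A model tries the cheap tiers first. Each new certificate is trained on models that its own tier and the cheaper tiers have failed to accept.

> **Algorithm 2: Certificate cascade**
>
> **Label($\theta$).** For $i=J,J-1,\dots,0$, query the certificates in tier $i$ in order of creation. Return the sign of the first one that accepts. If none accepts, run the $(+1,0)$-test for $\{\theta\}$ on a table reserved for $\theta$. Return the *fallback label* $+1$ if this test accepts, and $-1$ otherwise.
>
> 1. Start with all tiers empty.
> 2. For rounds $j=1,\dots,J$:
>    - Draw $2^j$ models independently and uniformly from $X$, and label each of them.
>    - For each tier $i$ and sign $s$, consider the draws that received label $s$ and were rejected by every certificate in tiers $i,\dots,J$. Let $B$ be the set formed by the first $2^i$ of these draws, or by all of them if there are fewer. Build an $(s,j)$-certificate of size $2^i$ on $B$.
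>    - Add the new certificates to their tiers.
> 3. Label every $\theta\in X$.

**Lemma 5 (Cascade).** *There is an event $G$ of probability at least $1-17KJ^2\delta$ on which every $\theta\in X$ receives a final label $s$ with $\theta\in V^s_{J+1}$. The total number $Y$ of deployments satisfies $\mathbb E[Y\mathbf 1_G]\le CJ^3N$.*

### 4.2 Comparison with simpler reductions

Testing each model separately costs $KN$. Using the optimizer to find the largest error in a current estimate, and then correcting it, may need a separate call for each degree of freedom of the class. A single certificate with $M$ of order $N$ makes queries free, but labeling its examples directly costs order $N^2$. In nonparametric problems these losses are typically powers of $T$. The cascade loses only logarithms.

### 4.3 Regret bound

Combining the cascade with bisection gives the reduction.

**Theorem 6 (Optimization implies estimation).** *For every $T\ge1$ there is an integer $1\le\Lambda\le CL^5$ such that, for all $n\ge1$,*
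$$\mathrm{err}(\Lambda n)\le4(J+1)\,\mathrm{opt}(n)+\frac{\mathrm{err}(0)}T.$$

A low-regret algorithm is also an optimizer, so we obtain our main result.

**Theorem 7 (Main regret bound).** *For every class $\mathcal M$, every loss $\ell$ with values in $[0,1]$ and every $T\ge1$,*
$$\frac{\mathrm{Area}(T)}{C\log^7(KT)}\ \le\ R(T)\ \le\ C\log(2T)\,\mathrm{Area}(T).$$

In particular, Algorithm 1 is near-optimal for every class. Any lower bound for estimation becomes a regret lower bound, and any regret guarantee valid for all tasks becomes an estimation guarantee. The proof uses only that $\mathrm{PR}_D(\theta)$ is a number in $[0,1]$ determined by $D$ and $\theta$. It therefore also covers nonlinear risk measures.

The choice of sign in Definition 1 cannot be dropped. Suppose $z=\mathbf 1\{\theta=\theta^*\}$ for an unknown $\theta^*$, and $\ell(z;\theta)=z$. Estimation takes order $K$ deployments. But when $\sigma=1$, one deployment of the minimizer of $c$ identifies an optimum.

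Some dependence on $\log K$ is also necessary. Suppose $\Theta=\{1,\dots,K\}$ and $\ell(z;\theta)=z=\mathbf 1\{\theta\ge\theta^*\}$. Estimation takes order $\log K$ deployments, because each returns one bit. Yet $R(T)=O(\log(2T))$: round $c$ to multiples of $1/T$, keep the smallest and largest model at each level, and binary search among these $O(T)$ models.

**Remark 1 (Infinite parameter spaces).** Suppose $\Theta$ can be partitioned into $K$ cells, on each of which every $\mathrm{PR}_D$ varies by at most $1/T$. Then Theorem 7 holds up to an additive constant. For the lower bound, estimate on one model from each cell that meets $S$. Extending this estimate to $S$ adds error at most $2/T$. For the upper bound, keep in each such cell a model of $S$ whose regularizer is within $1/T$ of the infimum there. For $\beta$-Lipschitz risks on the unit ball of $\mathbb R^d$, one can take $\log K\le d\log(1+4\beta T)$. The theorem then determines the exponent of $T$ in every fixed dimension.

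The learning curve depends on the loss through the statistics of $D(\theta)$ that must be estimated. For finite data spaces this dependence can be removed. Let $R^*(T)$ be the supremum of $R(T)$ over all losses with values in $[0,1]$. Define $\mathrm{tv}(n)$ like $\mathrm{err}(n)$, but for an estimated map $\hat D$ with error $\max_{\theta\in S}\mathrm{TV}(\hat D(\theta),D(\theta))$.

**Corollary 8.** *If $\mathcal Z$ is finite, then*
$$R^*(T)\le C\log(2T)\sum_{t<T}\mathrm{tv}(t),\qquad \sum_{t<T}\mathrm{tv}(t)\le C|\mathcal Z|^3\big(L^7R^*(T)+\sqrt T\big).$$

## 5 Regret minimization for structured classes

### 5.1 Mixtures of populations

If each individual responds according to some type and the distribution of types is unrestricted, then $\mathcal M$ is convex. In this case the learning curve has a formula that does not refer to algorithms.

Assume that $\mathcal Z$ is countable, and write $H^2(P,Q)=1-\sum_z\sqrt{P(z)Q(z)}$. For a distribution $p$ on $S$, let $H_p^2(D,\bar D)=\mathbb E_{\theta\sim p}H^2(D(\theta),\bar D(\theta))$. Define
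$$\omega(t)=\max_{S}\ \sup_{\bar D\in\mathcal M}\ \inf_p\ \sup\Big\{\|\mathrm{PR}_D-\mathrm{PR}_{\bar D}\|_S:\ D\in\mathcal M,\ H_p^2(D,\bar D)\le\tfrac1t\Big\}.$$
This is the modulus of continuity of Donoho and Liu (1991), with an optimized design.

**Theorem 9.** *If $\mathcal Z$ is countable and $\mathcal M$ is convex, then for all integers $t,T\ge1$,*
$$\mathrm{err}(t)\ge\tfrac12\,\omega(256t),\qquad \mathrm{err}(\lceil CL^6\rceil t)\le CL\,\omega(t)+w/T.$$
*Consequently $R(T)$ and $\sum_{t=1}^T\omega(t)$ agree within a factor $CL^8$.*

Two-point quantities are known to control optimization over convex classes (Foster et al., 2021, 2022). We prove the version we need by the information-ratio method of Russo and Van Roy (2016). Theorem 6 then transfers it to estimation.

**Example 1 (Lipschitz maps).** Let $\Theta$ lie in the unit ball of $\mathbb R^d$, and let $\ell$ be $L_z$-Lipschitz in $z$. The maps that are $\epsilon$-Lipschitz in Wasserstein-1 distance form a convex class. Taking $p$ uniform on a $\rho$-net of $S$ with $N_\rho$ points bounds the inner supremum by $2\sqrt{2N_\rho/t}+4L_z\epsilon\rho$. Optimizing $\rho$ gives
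$$R(T)=\tilde O\big(\sqrt T+T^{\frac{d+1}{d+2}}(L_z\epsilon)^{\frac d{d+2}}\big),$$
the worst-case rate of Jagadeesan et al. (2022).

**Example 2 (Beyond two-point bounds).** Without convexity, Theorem 7 still applies but the formula can fail. We use secret sharing (Shamir, 1979). Embed $\Theta$ in a finite field with more than $4K$ elements. Index the maps by polynomials $\phi$ of degree at most $K$ with $\phi(0)\in\Theta$. Deploying $\theta$ returns $(\mathbf 1\{\theta\ne\phi(0)\},a,\phi(a))$ for a uniform nonzero $a$, and the loss is the first coordinate. Distinct maps have $H^2\ge3/4$ at every model, so $\omega(2)=0$. Under the uniform prior, however, $K$ pairs $(a,\phi(a))$ are independent of $\phi(0)$. Hence $R(K)\ge(K-1)/2$.

### 5.2 Location families

For location families with $\theta\in\mathbb R^d$ and $z\in\mathbb R^m$, Jagadeesan et al. (2022) obtain regret $\tilde O(\max\{L_z,1\}\max\{d,\sqrt{dm}\}\sqrt T)$. For a Gaussian base distribution and finitely many models, a direct bound on the learning curve removes both $m$ and $L_z$.

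**Proposition 10.** *Let $\Theta\subset\mathbb R^d$ and $D(\theta)=\mathcal N(\mu^\top\theta,I_m)$, where $\mu\in\mathbb R^{d\times m}$ is unknown. For every loss with values in $[0,1]$ and every $t\ge1$, we have $\mathrm{err}(t)\le C\sqrt{d\log K/t}$. Hence $R(T)\le C\log(2T)\sqrt{dT\log K}$.*

## 6 Future directions

**Experiments outside the feasible set.** Our lower bound takes the worst case over feasible sets. On one fixed set, a learner may profit from deploying poor but informative models. Theorem 7 does not characterize that problem, nor the regret for one fixed objective.

**Dependence on the number of models.** We have not optimized the seventh power of the logarithm. Since $\log K$ typically grows with the parameter dimension, the smallest possible power matters for large models.

**Computation.** Querying a certificate involves a sum over exponentially many subsets. This is harmless for a lower bound. An efficient version would turn practical optimizers into tools for evaluating models before they are widely deployed.

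## A Proofs from Sections 2 and 3

### A.1 Elementary facts

**Lemma 11.**

- (a) $w/2\le\mathrm{err}(0)\le\min\{w,1\}$.
- (b) $w\le4R(T)$.
- (c) $\mathrm{opt}(n)\le4R(T)/n$ *for* $1\le n\le T$.
- (d) *If $\eta>\mathrm{err}(n)$, then on any $S$, $kn$ deployments give error at most $3\eta$ with probability at least $1-e^{-k/8}$.*

*Proof.* (a) For the upper bounds, return $\mathrm{PR}_{D_0}$ for any $D_0\in\mathcal M$, or return zero. For the lower bound, an estimator without data has the same law under $D$ and $D'$. Its two success events therefore intersect, and the triangle inequality applies.

(b) Take any $D,D',\theta,\theta'$. Let $u=\mathrm{PR}_D(\theta)-\mathrm{PR}_D(\theta')$, define $u'$ likewise for $D'$, and suppose $u>u'$. Consider the task with $S=\{\theta,\theta'\}$, $\sigma=1$, $c(\theta)=-(u+u')/2$ and $c(\theta')=0$. The two maps have different optima, each with gap $(u-u')/2$. The first deployment has expected regret at least $(u-u')/4$ under one of them. The supremum of $u-u'$ is $w$.

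(c) Run the first $n$ steps of a nearly minimax algorithm for horizon $T$. Return one of the deployed models uniformly at random, and apply Markov's inequality.

(d) Run the estimator $k$ times. By Hoeffding's inequality, with probability at least $1-e^{-k/8}$ more than half of the outputs have error at most $\eta$. Return an output that is within $2\eta$ of more than half of the outputs. On this event such an output exists, and it is within $2\eta$ of an accurate one. ∎

### A.2 Proof of Proposition 2

Suppose that $S'$ contains an optimum and that $\|u-F_D\|_{S'}\le x$. Then $\{\theta\in S':u(\theta)\le\min_{S'}u+x\}$ contains that optimum, and all its members have $\Delta\le2x$. In particular, $S_0$ contains an optimum, and every deployed model has $\Delta\le2w$. If $w=0$, any model in $S_0$ has zero regret, so assume $w>0$.

At most $T$ phases begin, and each estimate fails with probability at most $(2T)^{-2}$. Failures therefore contribute at most $w$ to the expected regret. Phase $0$ contributes at most $2kw$.

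If no estimate fails, phase $p+1$ contributes at most $k2^{p+1}\cdot6\eta_p$, and it begins only if $2^p<T$. Since $\mathrm{err}$ is nonincreasing,
$$\sum_{p:\,2^p<T}2^p\eta_p\le2\,\mathrm{Area}(T)+2w.$$
Lemma 11(a) gives $w\le2\,\mathrm{Area}(T)$, which completes the proof. ∎

### A.3 Proof of Lemma 3

Consider the task on $A\cup\{\theta_0\}$ with $\sigma=s$, $c(\theta)=-sg(\theta)$ for $\theta\in A$, and $c(\theta_0)=-(j+\frac12)\eta$. These values lie in $[-1,1]$. For $\theta\in A$,
$$F_D(\theta)-F_D(\theta_0)=sf(\theta)+(j+\tfrac12)\eta.$$
If $A\subseteq V_j^s$, every model in $A$ has $\Delta\ge\eta/2$. If $A\not\subseteq V_{j+1}^s$, then $\Delta(\theta_0)>\eta/2$.

Since $\mathrm{opt}(n)<\eta/2$, some procedure with at most $n$ deployments returns a model with $\Delta<\eta/2$ with probability at least $3/4$. Run it $\lceil8\log(1/\delta)\rceil$ times, and accept if more than half of the runs return $\theta_0$. Hoeffding's inequality gives both guarantees. ∎

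### A.4 Proof of Lemma 4

**Part 1.** The initial run reads $t_\theta(A)\le(q_\theta+1)b-1$ entries of row $\theta$, so it stays within the entries that the build reveals. Since $b\sum_\theta q_\theta\le N$ and $b-1<2400N/M$, the build reveals at most $N+M(b-1)+N\le2402N$ entries. A query reveals at most $b-1$ entries.

For $\theta\notin B$ we have $q_\theta=0$. So after a query at $\theta$, the first $(q_a+1)b-1$ entries of every row $a\in B\cup\{\theta\}$ are known. Simulate the test for any subset of $B\cup\{\theta\}$. If it asks for a later entry of some row $a$, its profile exceeds $q_a$ in that coordinate and so differs from $q$. Otherwise the simulation finishes, and we learn its profile and its verdict. This determines $\pi(q)$ and $\pi_\theta^+(q)$.

**Part 2.** Given the whole table, $q$ has law $\pi$. Hence
$$\Pr[\theta\text{ accepted}\mid\Xi]=\sum_q\pi(q)\,\mathbf 1\{\pi(q)\le4\pi_\theta^+(q)\}\le4\sum_q\pi^+_\theta(q).$$
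The last sum is the probability, over $A'$, that the test for $A'\cup\{\theta\}$ accepts. As $\theta\notin V^s_{j+1}$, its expectation over $\Xi$ is at most $\delta$ by Lemma 3.

**Part 3.** By exchangeability, we may average over which of the $M+1$ draws is left out. A draw whose value occurs twice is always accepted. It therefore suffices to show that, for every $U\subseteq V_j^s$ with $|U|\le M+1$,
$$\sum_{\theta\in U}\Pr[\text{a certificate of size $M$ on }U\setminus\{\theta\}\text{ rejects }\theta]\le\frac{M+1}4.\tag{1}$$

By linearity of expectation, we may use one table for all terms. Fix this table. Let $A$ be a uniformly random subset of $U$, and let $Q=q(A)$. Write $P^0_\theta$ and $P^1_\theta$ for the laws of $Q$ given $\theta\notin A$ and given $\theta\in A$. Split $P^1_\theta=P^+_\theta+P^-_\theta$ according to whether the test for $A$ accepts or rejects.

The certificate on $U\setminus\{\theta\}$ draws $q\sim P^0_\theta$, and it rejects $\theta$ exactly when $P^+_\theta(q)<P^0_\theta(q)/4$. Rejection thus implies one of the events
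$$\text{(i) }\ P^-_\theta(q)>P^0_\theta(q)/4,\qquad\qquad\text{(ii) }\ P^1_\theta(q)<P^0_\theta(q)/2.$$

Event (i) has probability at most $4\sum_qP^-_\theta(q)$. Since $U\subseteq V_j^s$, the average of this bound over tables is at most $4\delta\le1/8$.

For event (ii), let $I_\theta$ be the mutual information between $\mathbf 1\{\theta\in A\}$ and $Q$, with the table still fixed. Applying Pinsker's inequality to the conditional law of this bit given $Q$ yields
$$I_\theta\ge\sum_q\frac{(P^0_\theta(q)-P^1_\theta(q))^2}{4(P^0_\theta(q)+P^1_\theta(q))}.$$
Each $q$ satisfying (ii) contributes at least $P^0_\theta(q)/24$. So (ii) has probability at most $24I_\theta$. The membership bits are independent, so $\sum_{\theta\in U}I_\theta$ is at most the entropy of $Q$.

The profile $Q$ is a nonnegative integer vector supported on $U$, with coordinate sum at most $N/b\le M/2400$. The number of such vectors is at most
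$$\sum_{q\in\mathbb Z_{\ge0}^U}400^{M/2400-\sum_aq_a}=400^{M/2400}\Big(\frac{400}{399}\Big)^{|U|}.$$
As $\log400<6$, the entropy of $Q$ is at most $(M+1)(\frac1{400}+\frac1{399})\le\frac{M+1}{192}$. The probabilities of (ii) therefore sum to at most $(M+1)/8$. Adding the contribution of (i) proves (1). ∎

## B Analysis of Algorithm 2

Let $\mathcal F_j$ be generated by the fallback tables and by all draws, random subsets and tables of rounds $1,\dots,j$, including unrevealed entries. Repeated queries reuse the same entries. So the labeling rule after round $j$ is an $\mathcal F_j$-measurable function on $X$. The draws and tables of round $j+1$ are independent of $\mathcal F_j$.

### B.1 Clean event

Let $G_j\in\mathcal F_j$ be the event that both of the following hold:

- Every $\theta\in X$ with fallback label $s$ lies in $V_1^s$.
- For every round $j'\le j$, no $(s,j')$-certificate accepts a model outside $B\cup V^s_{j'+1}$, where $B$ is the set on which it was built.

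These events decrease with $j$. Set $G=G_J$.

A given fallback label violates the first condition with probability at most $\delta$. Indeed, if $\theta\notin V_1^+$, its test accepts with probability at most $\delta$. If $\theta\notin V_1^-$, then $\theta\in V_0^+$, and its test rejects with probability at most $\delta$. These two cases exclude each other.

There are $2J(J+1)\le4J^2$ certificates, each with a table independent of its set $B$. Lemma 4(2) and a union bound give
$$\Pr[G^c]\le K\delta+4J^2\cdot4K\delta\le17KJ^2\delta.$$

On $G_j$, whenever the rule after round $j$ gives $\theta$ the label $s$, we have $\theta\in V^s_{j+1}$. This holds for $j=0$ by definition. If it holds for $j-1$, then every set $B$ with sign $s$ in round $j$ lies in $V_j^s$. The corresponding certificate then accepts only models in $V_{j+1}^s$, and the claim follows because these sets increase with $j$. Taking $j=J$ proves the first statement of Lemma 5.

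### B.2 Few models reach the expensive tiers

Let $U_{i,j}$ be the set of models in $X$ rejected by all certificates in tiers $i,\dots,J$ after round $j$. In particular, $U_{i,0}=U_{J+1,j}=X$. Define
$$x_{i,j}=\mathbb E\Big[\frac{|U_{i,j}|}{|X|}\mathbf 1_{G_j}\Big].$$

**Lemma 12.** *For $0\le i\le J+1$ and $0\le j\le J$, we have $x_{i,j}\le4\cdot2^{i-j}$.*

*Proof.* The claim is trivial if $j=0$ or $i=J+1$. Otherwise, condition on $\mathcal F_{j-1}$ and suppose that $G_{j-1}$ holds. Split $U_{i,j-1}$ into sets $W_+$ and $W_-$ according to the current labels. By Section B.1, $W_s\subseteq V_j^s$.

Let $\theta$ be an additional independent uniform draw from $X$. If $\theta\in U_{i,j}$, then for some sign $s$ it lies in $W_s$ and is rejected by the new certificate of sign $s$ in tier $i$. Fix $s$ and distinguish two cases.

*Case 1: $\theta\in W_s$, and fewer than $2^i$ of the round's draws lie in $W_s$.* Let $Z$ count how many of all $2^j+1$ draws lie in $W_s$. By exchangeability, this case has probability
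$$\frac{\mathbb E[Z\,\mathbf 1\{Z\le2^i\}]}{2^j+1}\le2^{i-j}.$$

*Case 2: $\theta\in W_s$, and at least $2^i$ of the round's draws lie in $W_s$.* Condition on which draws lie in $W_s$. The first $2^i$ of them and $\theta$ are then i.i.d. uniform on $W_s$. By Lemma 4(3), $\theta$ is rejected with probability at most $1/4$. This case contributes at most $|W_s|/(4|X|)$.

Summing over both signs and using $G_j\subseteq G_{j-1}$ gives
$$x_{i,j}\le\tfrac14x_{i,j-1}+2\cdot2^{i-j}.$$
By induction on $j$, the right side is at most $2\cdot2^{i-j}+2\cdot2^{i-j}$. ∎

### B.3 Bounding the number of deployments

Consider labeling a uniformly random model after round $j$. It reaches tier $i$ only if it lies in $U_{i+1,j}$. That tier has at most $2J$ certificates, and each query there costs at most $2400N2^{-i}$. The model reaches the fallback test only if it lies in $U_{0,j}$. By Lemma 12, the expectation of the cost times $\mathbf 1_{G_j}$ is at most
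$$\sum_{i=0}^Jx_{i+1,j}\cdot2J\cdot2400N2^{-i}+x_{0,j}N\le CJ^2N2^{-j}.$$

Round $j$ labels $2^j$ uniform models with the rule from round $j-1$. This contributes at most $CJ^2N$ to $\mathbb E[Y\mathbf 1_G]$. Building the round's certificates costs at most $2(J+1)\cdot2402N$. The final pass labels all $|X|\le2^J$ models with the rule from round $J$, and contributes at most $CJ^2N$. Summing over the $J$ rounds gives $\mathbb E[Y\mathbf 1_G]\le CJ^3N$. This completes the proof of Lemma 5. ∎

### B.4 Proof of Theorem 6

If $2(J+1)\,\mathrm{opt}(n)\ge1$, the claim follows from $\mathrm{err}\le1$. Otherwise take any $\eta>2\,\mathrm{opt}(n)$ with $(J+1)\eta\le1$. Singletons have zero error, so fix $S$ with $|S|\ge2$ and an anchor $\theta_0\in S$. Set
$$r=\lceil\log_2(2T)\rceil,\qquad\delta=\frac1{136\,rKJ^2}.$$
Then $N\le CLn$.

For $\theta\in X$, let $y_D(\theta)=\mathrm{PR}_D(\theta)-\mathrm{PR}_D(\theta_0)$. As $D$ ranges over $\mathcal M$, this value stays in a known interval of length $w$ contained in $[-1,1]$. Let $g_0(\theta)$ be its midpoint. For $k=0,\dots,r-1$, run Algorithm 2 afresh with thresholds $g_k$, obtain labels $s_k$, and set
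$$g_{k+1}(\theta)=g_k(\theta)+s_k(\theta)\,w\,2^{-k-2}.$$
The thresholds never leave their initial intervals, so they remain in $[-1,1]$.

Suppose the clean events of all $r$ runs hold. We claim that
$$|y_D(\theta)-g_k(\theta)|\le w2^{-k-1}+(J+1)\eta\tag{2}$$
for all $\theta\in X$ and $k\le r$. This holds for $k=0$. If it holds for $k$, then Lemma 5 places $s_k(\theta)(y_D(\theta)-g_k(\theta))$ in the interval
$$\big[-(J+1)\eta,\ w2^{-k-1}+(J+1)\eta\big].$$
Subtracting $w2^{-k-2}$ gives (2) for $k+1$.

Return $v=g_r$ on $X$ and $v(\theta_0)=0$. By (2) and Lemma 11(a),
$$\|v-\mathrm{PR}_D\|_S\le w2^{-r}+2(J+1)\eta\le\frac{\mathrm{err}(0)}T+2(J+1)\eta.$$

It remains to enforce a fixed budget. Lemma 5 applies to each run conditionally on the earlier ones. So all runs are clean with probability at least $7/8$, and the expectation of the total cost times the indicator of this event is at most $CrJ^3N$. Abort if the procedure is about to exceed eight times this amount. By Markov's inequality, all runs are clean and finish with probability at least $3/4$.

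The budget is at most $\Lambda n$ for an integer $\Lambda\le CL^5$ that does not depend on $n$, $S$ or $\eta$. Letting $\eta$ decrease to $2\,\mathrm{opt}(n)$ proves the theorem. ∎

### B.5 Proof of Theorem 7

The upper bound is Proposition 2. For the lower bound, Lemma 11 gives $\mathrm{err}(0)\le4R(T)$. Together with Theorem 6, it also gives, for $1\le n\le T$,
$$\mathrm{err}(\Lambda n)\le\frac{(16(J+1)+4)\,R(T)}n.$$
Since $\mathrm{err}$ is nonincreasing,
$$\mathrm{Area}(T)\le\Lambda\sum_{n=0}^T\mathrm{err}(\Lambda n)\le C\Lambda J(1+\log T)\,R(T)\le CL^7R(T).\qquad∎$$

### B.6 Proof of Corollary 8

Plugging an estimated map into the risk shows that $\mathrm{err}(t)\le2\,\mathrm{tv}(t)$ for every loss. This gives the first inequality.

For the second, let $m=|\mathcal Z|$, and let $\mathrm{err}_a$ be the learning curve of the loss $\mathbf 1\{z=a\}$. Fix $S$, an anchor $\theta_0\in S$ and $t\ge1$. For each $a\in\mathcal Z$, apply Lemma 11(d) with $k=\lceil8\log(8m)\rceil$ to estimate all differences $D(\theta)(a)-D(\theta_0)(a)$. All these estimates succeed with probability at least $7/8$.

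Next deploy $\theta_0$ another $t$ times. By Markov's inequality, its empirical distribution has $\ell_1$ error at most $8\sqrt{m/t}$ with probability at least $7/8$. Add the estimated differences to it and project onto the simplex in $\ell_1$, which at most doubles the $\ell_1$ error. This shows that
$$\mathrm{tv}\big((km+1)t\big)\le8\sqrt{m/t}+3\sum_{a\in\mathcal Z}\mathrm{err}_a(t).$$
Sum over $1\le t<T$, use monotonicity and $\mathrm{tv}(0)\le1$, and apply Theorem 7 to each of the $m$ losses. ∎

## C Proofs from Section 5

### C.1 Proof of Theorem 9

**Lower bound on the learning curve.** Fix $S$, a map $\bar D$, and an estimator with exactly $t$ deployments and accuracy $\eta>\mathrm{err}(t)$. Let $p(\theta)$ be the expected fraction of its deployments spent on $\theta$ under $\bar D$. Take any $D\in\mathcal M$ with $H_p^2(D,\bar D)\le1/(256t)$, and write $h(\theta)=H^2(D(\theta),\bar D(\theta))$.

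Modify the estimator so that it aborts before any deployment that would raise the running sum of $h$ above $1/32$. Under $\bar D$ it aborts with probability at most $1/8$, by Markov's inequality.

With remaining budget $\beta$, the laws of the rest of the transcript under $D$ and $\bar D$ have Hellinger affinity at least $1-\beta$. This follows by backward induction, since $(1-h)(1-\beta+h)\ge1-\beta$ for $0\le h\le\beta$. The two laws of the modified transcript are thus within total variation distance $\sqrt{2/32}=1/4$.

Hence, under $D$, the original estimator is within $\eta$ of $\mathrm{PR}_{\bar D}$ with probability at least $\frac34-\frac18-\frac14>\frac14$. It is within $\eta$ of $\mathrm{PR}_D$ with probability at least $\frac34$. These events intersect, so $\|\mathrm{PR}_D-\mathrm{PR}_{\bar D}\|_S\le2\eta$. This proves $\omega(256t)\le2\,\mathrm{err}(t)$.

**Upper bound on the optimization error.** Fix a task and $\eta>\omega(t)$. For each $\bar D\in\mathcal M$, choose a design $p$ whose inner supremum in the definition of $\omega(t)$ is at most $\eta$. Then every $D\in\mathcal M$ satisfies
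$$\|\mathrm{PR}_D-\mathrm{PR}_{\bar D}\|_S\le\eta\big(1+tH^2_p(D,\bar D)\big).\tag{3}$$
This is immediate if $H_p^2(D,\bar D)\le1/t$. Otherwise, let $\lambda=1/(tH_p^2(D,\bar D))$. By convexity of $H^2$, the map $\lambda D+(1-\lambda)\bar D\in\mathcal M$ is feasible in the supremum. Linearity of the risk then gives (3).

Let $D$ be drawn from a finitely supported prior, and let $\theta^*$ be its optimum under a fixed tie-breaking rule. At each step, let $\alpha$ be the posterior law of $\theta^*$. Let $D_a$ be the posterior mean of $D$ given $\theta^*=a$, and let $\bar D=\sum_a\alpha_aD_a$. All these maps lie in $\mathcal M$.

Record a minimizer $\hat\theta$ of $F_{\bar D}$, and deploy a model drawn from the design $p$ chosen for $\bar D$. The posterior expected gap of $\hat\theta$ is
$$\sum_a\alpha_a\big(F_{D_a}(\hat\theta)-F_{D_a}(a)\big)\le\sum_a\alpha_a\|\mathrm{PR}_{D_a}-\mathrm{PR}_{\bar D}\|_S\le\eta\Big(1+\frac t2I\Big),$$
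where $I=\sum_a\alpha_a\mathbb E_{\theta\sim p}\mathrm{KL}(D_a(\theta)\,\|\,\bar D(\theta))$. Here we used (3) and $\mathrm{KL}\ge2H^2$.

The quantity $I$ is the conditional mutual information between $\theta^*$ and the new observation. Its expected sum over all steps is at most $\log K$. After $n=t\lceil\log K\rceil$ steps, a uniformly chosen recorded model therefore has expected gap at most $3\eta/2$.

To remove the prior, identify a procedure with the probabilities it gives to each sequence of $n$ deployments and an output, for each sequence of observations. Causality imposes closed linear constraints on these probabilities. The procedures thus form a compact convex subset of a countable product of finite simplices. The expected gap is affine in the procedure, and continuous by dominated convergence.

Fan's (1953) minimax theorem exchanges a minimum over a compact convex set with a supremum over a convex set, provided the function is convex and lower semicontinuous in the first argument and concave in the second. It yields one procedure with expected gap at most $3\eta/2$ under every $D\in\mathcal M$. By Markov's inequality,
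$$\mathrm{opt}(t\lceil\log K\rceil)\le6\,\omega(t).$$
Theorem 6 now gives the stated upper bound on $\mathrm{err}$.

**Regret.** The function $\omega$ is nonincreasing, and $\omega(1)=w$. Summing the two bounds on $\mathrm{err}$ in blocks, and using Lemma 11(a) for the first block, gives
$$\frac1{512}\sum_{t=1}^T\omega(t)\le\mathrm{Area}(T)\le CL^7\sum_{t=1}^T\omega(t).$$
Theorem 7 completes the proof. ∎

### C.2 Proof of Proposition 10

Fix $S$ with $|S|\ge2$. By passing to its span, we may assume that it spans $\mathbb R^d$. We may also assume $t\ge4d$, since otherwise $\mathrm{err}\le1$ suffices. Deploy models $\theta_1,\dots,\theta_t\in S$ that maximize the determinant of $\Sigma=\sum_i\theta_i\theta_i^\top$.

We use a standard exchange argument from optimal design. Append any $\theta\in S$ to this list. The $t+1$ leverage scores with respect to $\Sigma+\theta\theta^\top$ sum to $d$. Deleting a point with leverage $h$ multiplies the determinant by $1-h$. By maximality, $\theta$ has the smallest leverage, so its leverage satisfies $h\le d/(t+1)$. Therefore
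$$\tau^2:=\theta^\top\Sigma^{-1}\theta=\frac h{1-h}\le\frac{2d}t\le\frac12.$$

The least-squares estimate satisfies $\hat\mu^\top\theta\sim\mathcal N(\mu^\top\theta,\tau^2I_m)$. Use the classical unbiased estimator
$$v(\theta)=\psi(\hat\mu^\top\theta),\qquad\psi(x)=\mathbb E_{\xi\sim\mathcal N(0,I_m)}\,\ell\big(x+\sqrt{1-\tau^2}\,\xi;\theta\big).$$
The two Gaussian variances add to one, so $\mathbb E\,v(\theta)=\mathrm{PR}_D(\theta)$.

The derivative of $\psi$ along a unit vector $u$ is
$$\frac{\mathbb E\big[\ell(x+\sqrt{1-\tau^2}\,\xi;\theta)\,\langle\xi,u\rangle\big]}{\sqrt{1-\tau^2}},$$
so $\psi$ is $\sqrt2$-Lipschitz. Gaussian concentration gives
$$\Pr\big[|v(\theta)-\mathrm{PR}_D(\theta)|>y\big]\le2e^{-ty^2/(8d)}.$$
A union bound over $S$ proves the bound on $\mathrm{err}(t)$, and Proposition 2 gives the regret bound. ∎
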